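# Taylorized Training at Infinite Order: Projection onto the Domain of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylorized training replaces a neural network by its $k$-th order Taylor polynomial in the weights. We ask what it computes when training drives the weights to the radius of convergence of the series. For two-layer tanh, sigmoid and SiLU networks of any width and smooth input distributions, we prove that the limit $k\to\infty$ exists and equals *projected* gradient flow of the original network onto an explicit convex set. If the inputs fill a ball, each neuron is confined to an ellipsoid. If they carry any amount of Gaussian noise, the ellipsoid collapses to a segment and no neuron can rotate.

As a consequence, there is a task that both full and linearized training learn, but Taylorized training of all sufficiently high orders does not. On a finite dataset without noise the limit can fail to exist: at the first contact with the boundary, half of all orders project, while the other half memorize one example and drop it from the loss.

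## 1 Introduction

Much of the theory of neural network training relies on simpler surrogate models. The best known is the linearization at initialization, which is accurate for very wide networks (Jacot et al., 2018; Lee et al., 2019; Chizat et al., 2019). To reach practical widths, Bai et al. (2020) proposed training the $k$-th order Taylor expansion instead. They observed steadily better agreement with full training for $k=1,\dots,4$, proved an $O(m^{-k/2})$ error bound for fixed $k$ and large width $m$, and asked how good the approximation becomes as $k\to\infty$.

For common smooth activations, the Taylor series has a finite radius of convergence, and full training need not respect it. Yet each Taylorized model is a polynomial, and its gradient flow exists for all time. This suggests a question that appears not to have been considered:

> *When the Taylor series diverges along the path of full training, does Taylorized training still converge as $k\to\infty$, and to which algorithm?*

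We answer it for two-layer networks with a fixed top layer, the model analyzed by Bai et al. Our contributions are the following.

- **The limit.** For smooth input distributions and every width, Taylorized training converges to gradient flow projected onto the domain of convergence. This holds in parameter space and function space, on every finite time interval (Theorem 1). It covers any finite dataset augmented with Gaussian or bump noise.
- **Higher order can be worse.** With Gaussian inputs, the limit only rescales the initial neurons. We give a task on which full and linearized training remove almost all of the loss, while high-order training removes almost none of it (Theorem 2).
- **Smoothness of the data is needed.** On an unaugmented finite dataset, a nondegenerate first contact with the boundary produces two different limits, each along a set of orders of density $1/2$ (Theorem 3).

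**Paper organization.** Section 2 fixes notation. Section 3 examines the Taylor remainder, and Section 4 defines the limiting algorithm. Section 5 states the results and Section 6 discusses related work. The appendices contain the proofs.

**An illustration.** For a tanh neuron initialized at $w_0$, the positions available at infinite order are as follows.

| Support of the inputs | Available weights $w$ |
|---|---|
| Ball of radius $\ell$ | $\Vert w\Vert+\Vert w-2w_0\Vert\le\sqrt{4\Vert w_0\Vert^2+\pi^2/\ell^2}$ |
| All of $\mathbb R^d$ | $w=\gamma w_0$ with $0\le\gamma\le2$ |

## 2 Preliminaries

Let $(x,y)\sim P$, and let $\mathcal X\subset\mathbb R^d$ be the support of $x$. The network and its loss are
$$f_W(x)=\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad L(W)=\tfrac12\mathbb E\,(f_W(x)-y)^2 .$$
The $a_r$ are fixed nonzero numbers, so both the NTK scaling $\pm m^{-1/2}$ and the mean-field scaling $\pm m^{-1}$ are allowed. Matrices carry the Frobenius norm, and $\|\cdot\|_P$ is the $L^2(P)$ norm.

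**Initialization and training.** We assume throughout that the initial neurons $w_{r,0}$ are nonzero and pairwise non-parallel. This holds almost surely under Gaussian initialization when $d\ge2$. Put
$$u_r=w_r-w_{r,0},\qquad z_r=w_{r,0}^\top x,\qquad v_r=u_r^\top x .$$
The Taylorized model of order $k$ is
$$f^{(k)}_W(x)=\sum_{r=1}^m a_r\sum_{l=0}^k\frac{\sigma^{(l)}(z_r)}{l!}\,v_r^l ,$$
and $L^{(k)}$ is its squared loss. Full training $W_t$ and Taylorized training $W^{(k)}_t$ are the gradient flows of $L$ and $L^{(k)}$ started at $W_0$.

## 3 Taylorized Training and Its Radius of Convergence

We consider activations whose singularities nearest to the real axis are simple poles at $\pm\mathrm ib$:
$$\sigma(z)=\operatorname{Re}\frac{c_0}{z-\mathrm ib}+h(z),\tag{1}$$
where $h$ has a larger radius of convergence. For tanh, $b=\pi/2$. For the sigmoid and SiLU, $b=\pi$. The series of neuron $r$ at input $x$ has radius
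$$\rho_r=\sqrt{z_r^2+b^2}.$$

Write $K=k+1$. Summing a geometric series gives
$$f^{(k)}_W-f_W=\sum_r(R_r+H_r),\qquad R_r=\operatorname{Re}\big(\alpha_r\zeta_r^K\big),\tag{2}$$
where $H_r$ is the truncation error of $a_rh$ and
$$\zeta_r=\frac{v_r}{\mathrm ib-z_r},\qquad \alpha_r=\frac{-a_rc_0}{z_r+v_r-\mathrm ib}.$$

Since $|\zeta_r|=|v_r|/\rho_r$, the amplitude of $R_r$ is exponentially small inside the radius and exponentially large outside. This alone does not make it a penalty, because it is added to the prediction and has no fixed sign. The optimizer could use it to fit the labels, or could cancel one neuron's remainder against another's. We show that the first effect occurs on finite datasets, and that neither survives on smooth distributions.

## 4 Projected Training

Define the *domain of convergence* $\Omega=\Omega_1\times\dots\times\Omega_m$ by
$$\Omega_r=\{w_r:\ |v_r(x)|\le\rho_r(x)\text{ for all }x\in\mathcal X\}.$$
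It is closed and convex, and it is compact when $\mathcal X$ spans $\mathbb R^d$. *Projected training* is the solution of
$$\dot W^{(\infty)}_t=-\nabla L(W^{(\infty)}_t)-\nu_t,\qquad \nu_t\in N_\Omega(W^{(\infty)}_t),\qquad W^{(\infty)}_0=W_0,\tag{3}$$
where $N_\Omega$ is the outward normal cone. If $\Omega$ is compact and convex and $\nabla L$ is Lipschitz on it, then (3) has a unique Lipschitz solution on $[0,\infty)$, with the equation holding for almost every $t$ (Brezis, 1973, Chapter III).

**Bounded inputs.** If $\mathcal X$ is the centered ball of radius $\ell$, the constraint reads
$$u_ru_r^\top\preceq w_{r,0}w_{r,0}^\top+(b/\ell)^2I .$$
So $\Omega_r$ is the ellipsoid with foci $0$ and $2w_{r,0}$ and minor semi-axis $b/\ell$.

**Unbounded inputs.** If $\mathcal X=\mathbb R^d$, sending $x$ to infinity along rays gives $|u_r^\top x|\le|w_{r,0}^\top x|$ for all $x$. So $\Omega_r$ is the segment from $0$ to $2w_{r,0}$, and only $m$ of the $md$ parameters remain trainable.

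## 5 Theoretical Results

**Theorem 1 (Infinite-order limit; informal version).** *Let $\sigma$ be tanh, the sigmoid or SiLU, and let the data distribution be smooth. For every width and every $t_0>0$, as $k\to\infty$,*
$$\sup_{t\le t_0}\big\|W^{(k)}_t-W^{(\infty)}_t\big\|\to0,\qquad \sup_{t\le t_0}\big\|f^{(k)}_{W^{(k)}_t}-f_{W^{(\infty)}_t}\big\|_P\to0 .$$
*Moreover, the distance from $W^{(k)}_t$ to $\Omega$ tends to zero uniformly over all $t\ge0$.*

Appendix A gives the precise assumptions and the proof. Since a full trajectory that stays in $\Omega$ solves (3), we obtain an exact criterion: $W^{(k)}$ converges to full training on $[0,t_0]$ if and only if full training stays in $\Omega$ on that interval.

With Gaussian input noise, the criterion fails for every $t_0>0$ as soon as one gradient $\nabla_{w_r}L(W_0)$ is not parallel to $w_{r,0}$. For small $t$ the error of infinite-order training is then at least $\operatorname{dist}(W_t,\Omega)\ge ct$, whereas the error of linearized training is $O(t^2)$. The next result shows a gap in the final loss as well.

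**Theorem 2 (High order can lose to linearization).** *Let $2\le m\le d$, $\sigma=\tanh$, $a_r=\pm1/m$, and let $w_{r,0}\sim\mathcal N(0,I/d)$ independently. Let $x\sim\mathcal N(0,I_d)$ and $y=m^{-1/3}x_1$. With expectations over the initialization and an absolute constant $C$,*
$$\mathbb E\lim_{t\to\infty}L(W_t)\le\frac Cm,\qquad \mathbb E\lim_{t\to\infty}L^{(1)}(W^{(1)}_t)\le\frac Cm,$$
*whereas*
$$\mathbb E\,\liminf_{k\to\infty}\,\inf_{t\ge0}L^{(k)}(W^{(k)}_t)\ge\frac{m^{-2/3}}2\Big(1-\frac md\Big).$$

The expected initial loss is $\frac12m^{-2/3}+O(1/m)$. Thus for $1\ll m\ll d$, high-order training makes almost no progress, however long it runs.

**Finite datasets.** Now let $P$ be uniform on $n$ examples, and put $g_j(W)=f_W(x_j)-y_j$. Full training has a *simple contact* at time $\tau$, with neuron $r$ and example $j$, if:

1. all constraints defining $\Omega$ are strict along $W_t$ for $t\le\tau$, except that $|v_r(x_j)|=\rho_r(x_j)$ at $t=\tau$;
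2. $|v_r(x_j)|$ has positive time derivative at $\tau$, and $g_j(W_\tau)\ne0$;
3. $\pi^{-1}\arctan(z_r(x_j)/b)$ is irrational.

The last condition holds almost surely under Gaussian initialization. The first two hold, for instance, for one tanh neuron and one nonzero input with $|y_1|>|a_1|$.

**Theorem 3 (Two limits on finite data).** *Let $\sigma$ satisfy Assumption 1 of Appendix A, and suppose there is a simple contact. There are $\tau'>\tau$ and disjoint sets $I_+,I_-\subset\mathbb N$, each of natural density $1/2$, along each of which $W^{(k)}$ converges uniformly on $[0,\tau']$. Both limits follow full training until $\tau$, and then move in the hyperplane of the active constraint.*

- *Along $I_+$, this motion is the gradient flow of $L$ restricted to the hyperplane, and $f^{(k)}_{W^{(k)}_t}(x_j)-f_{W^{(k)}_t}(x_j)\to0$ in $L^2([\tau,\tau'])$.*
- *Along $I_-$, it is the restricted gradient flow of $L-g_j^2/(2n)$, and $f^{(k)}_{W^{(k)}_t}(x_j)\to y_j$ in $L^2([\tau,\tau'])$.*

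Along $I_-$, the truncation error fits example $j$ by itself, and the underlying network stops learning from that label. Since $g_j(W_\tau)\neq0$, the predictions have no limit as $k\to\infty$. Theorems 2 and 3 are proved in Appendix B.

## 6 Related Work

**Training beyond linearization.** The closest work is Bai et al. (2020), whose theorem fixes the order and increases the width. We fix the width and increase the order. Low-order expansions have been used to study sample complexity (Bai & Lee, 2020; Nichani et al., 2022), large learning rates (Zhu et al., 2024) and language model pretraining (Meterez et al., 2026). Dyer & Gur-Ari (2020) and Huang & Yau (2020) expand the dynamics at large width. None of these works describes a trained expansion at its radius of convergence.

**Complex singularities.** The finite radius itself is known to matter. Shilton et al. (2023) represent a network by its complete power series in a finite neighborhood of the weights. Sao (2026) relates singularities of the cross-entropy loss to safe step sizes. These works delimit where an expansion is valid. We determine what training the expansion does on reaching that boundary.

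**Techniques.** High powers in a convex energy are known to turn into constraints, as in the sandpile limit of the $p$-Laplacian flow (Aronsson et al., 1996). Our last step is the usual monotonicity argument for such limits (Brezis, 1973). The new difficulty is that the high power oscillates and sits inside a nonconvex loss. We handle it by non-stationary phase (Stein, 1993), together with a Fisher information bound on the amplitude. Theorem 2 combines Theorem 1 with a dimension count familiar from random features (Ghorbani et al., 2019) and a standard weak convexity argument (see Richards & Kuzborskij, 2021).

## 7 Conclusion

On smooth data, infinite-order Taylorized training of the networks considered here is projected training. The constraint is set by the initialization, the poles of the activation and the support of the inputs. Raising the order therefore need not bring the surrogate closer to the network.

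Our results concern gradient flow, squared loss and a fixed top layer. They give no rate in $k$, and they do not cover ReLU or entire activations. It would be interesting to find the corresponding limit for deep networks, whose domain of convergence need not be convex.

## A Proof of Theorem 1

### A.1 Formal statement of Theorem 1

**Assumption 1 (Activation).** Equation (1) holds with $b>0$, $c_0\in\mathbb C\setminus\{0\}$ and $h$ real-analytic. For some $b'>b$ and $C$,
$$|h^{(l)}(z)|\le C\,l!\,(1+|z|)^C(z^2+b'^2)^{-l/2}\qquad(z\in\mathbb R,\ l\ge0).$$

For tanh, this follows with $b'=3\pi/2$ by differentiating
$$\tanh z=\sum_{j\ge1}\operatorname{Re}\frac{2}{z-\mathrm i(j-\frac12)\pi}$$
termwise. The sigmoid is $\frac12+\frac12\tanh(z/2)$. The assumption is preserved under multiplication by $z$, which covers SiLU.

**Assumption 2 (Smooth data).** We have $\mathbb Ey^2<\infty$, and $x$ has a density $q\in C^2(\mathbb R^d)$. The function $p=q\,\mathbb E[y\mid x]$ is in $C^1(\mathbb R^d)$, and
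$$|p|+\|\nabla p\|+\|\nabla q\|+\|\nabla^2q\|\le Cq^{3/4}.\tag{4}$$
In addition, one of the following holds.

- **(I)** $q$ has compact support, and for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$-\Delta\log q\le\varepsilon\|\nabla\log q\|^2+C_\varepsilon\quad\text{on }\{q>0\}.\tag{5}$$
- **(II)** $C^{-1}e^{-C\|x\|^2}\le q(x)\le Ce^{-\|x\|^2/C}$, and (5) holds with $\varepsilon=0$.

**Examples.** Gaussian inputs with a polynomial target satisfy (4) and (II).

For augmented data, let $(\tilde x,y)$ have any bounded distribution, and let $x=\tilde x+\eta\xi$ with $\eta>0$ and $\xi$ independent. Assumption 2 holds with (II) if $\xi$ is standard Gaussian. It holds with (I) if $\xi$ has the bump density, proportional to $\exp(-1/(1-\|\xi\|^2))$ on the unit ball.

To check this, note that each noise density and its first two derivatives are bounded by a multiple of its $3/4$ power. Jensen's inequality then gives (4). Each noise density satisfies (5): for the bump, $-\Delta\log q$ and $\|\nabla\log q\|^2$ grow like $(1-\|\xi\|^2)^{-3}$ and $(1-\|\xi\|^2)^{-4}$. Finally, (5) is equivalent to
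$$(1-\varepsilon)\|\nabla q\|^2/q\le\Delta q+C_\varepsilon q,$$
which for $\varepsilon<1$ passes to mixtures by Cauchy–Schwarz.

**Theorem 4 (Formal version of Theorem 1).** *Under Assumptions 1 and 2, the following hold as $k\to\infty$.*

*(a) $\sup_{t\ge0}\operatorname{dist}(W^{(k)}_t,\Omega)\to0$, and $\liminf_k\inf_{t\ge0}L^{(k)}(W^{(k)}_t)\ge\min_\Omega L$.*

*(b) For every $t_0$, $\ \sup_{t\le t_0}\|W^{(k)}_t-W^{(\infty)}_t\|\to0$.*

*(c) For every $t_0$, $\ \sup_{t\le t_0}\|f^{(k)}_{W^{(k)}_t}-f_{W^{(\infty)}_t}\|_P\to0$.*

### A.2 Proof of Theorem 4

Constants $c,C>0$ may change between lines and never depend on $k$. The assumptions imply that $\Omega$ is compact and that $L$ is $C^2$. By (4), $\sqrt q$ is $C^1$ with $\|\nabla\sqrt q\|\le Cq^{1/4}$. All integrations by parts below are justified by compact support or Gaussian decay.

We measure the remainders in (2) by
$$A_r^2=\mathbb E|\alpha_r\zeta_r^K|^2,\qquad A^2=\sum_rA_r^2 .$$
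When only one neuron is involved, we drop its index from $u,v,z,\rho,\alpha,\zeta$ and similar symbols.

**Lemma 1 (Growth outside the domain).** *There is a sequence $\delta_k\to0$, equal to $k^{-1/4}$ in case (II), such that for every $r$,*
$$\inf\{A_r:\ \operatorname{dist}(w_r,\Omega_r)=\delta_k\}\to\infty .$$

*Proof.* In case (I), fix $\delta>0$. For each $w$ at distance $\delta$ from $\Omega_r$, there is an $x$ with $q(x)>0$ and $|\zeta|>1$. By continuity and compactness, $A_r\ge c_\delta(1+c_\delta)^k$ for all such $w$. Now let $\delta_k\to0$ slowly enough.

In case (II), put $\delta=k^{-1/4}$. The vector $u$ is at distance $\delta$ from the segment $[-w_0,w_0]$, so some unit vector $e$ has $u^\top e=|w_0^\top e|+\delta$. For a large constant $M$, on the unit ball centered at $Me/\delta$ we have
$$v\ge\rho+1,\qquad\rho\le C/\delta,\qquad|\alpha|\ge c\delta,\qquad q\ge ce^{-C/\delta^2}.$$
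Hence $A_r^2\ge c\delta^2\exp(ck\delta-C\delta^{-2})\to\infty$. ∎

Fix $\theta\in(0,1)$. In Lemmas 2–5, constants may depend on $\theta$, and all estimates hold for large $k$ uniformly over
$$W\in\Omega^{[k]}:=\{W:\max_r\operatorname{dist}(w_r,\Omega_r)\le\delta_k\},\qquad \bar W\in W_0+(1-\theta)(\Omega-W_0).$$
We write $\mathrm{neg}$ for a quantity that is $O(k^{-N})$ for every $N$, and call it negligible. Products $\mathrm{neg}\cdot A$ are absorbed using $A\le1+A^2$.

Put $\bar v_r=(\bar w_r-w_{r,0})^\top x$. On $\mathcal X$ we have $|v_r|\le\rho_r+\delta_k\|x\|$ and $|\bar v_r|\le(1-\theta)\rho_r$. Define
$$\chi_r=1-\bar v_r/v_r,\qquad\psi_r=(v_r/\rho_r)^K\sqrt q .$$
The factor $\chi_r$ always multiplies $v_r^K$, so its singularity at $v_r=0$ is removable. The choice $\bar W=W_0$ gives $\chi_r=1$, so every estimate also holds without this factor.

The *core* of neuron $r$ is
$$G_r=\{x\in\mathcal X:\ |\zeta_r|\ge1-\theta/2,\ \ \rho_r\le k^{2/5},\ \ \|x\|\le k\}.$$
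On the core,
$$|v|\ge\rho/2,\qquad\theta/2\le\chi\le2,\qquad\|\nabla_x\chi\|\le C,\qquad|\alpha|\ge c/k.\tag{6}$$
Everywhere, $|\alpha|\le C$ and $\|\nabla_x\alpha\|\le C|\alpha|$. In Lemmas 2–4, gradients are taken in $x$.

**Lemma 2 (Localization).**

*(a) For each fixed $N$,*
$$\int_{G_r^c}(1+\|x\|)^N|\zeta_r|^{2K-4}q^{1/2}\,dx=\mathrm{neg}.$$
*In particular, $\psi_r/v_r$, $\chi_r\psi_r$ and $\nabla(\chi_r\psi_r)$ have negligible $L^2(dx)$ norm off the core, even with polynomial weights in $k$ and $\|x\|$.*

*(b) $\|H_r\|_P+\|(1+\|x\|)\,\partial_{v_r}H_r\|_P\le\mathrm{neg}\cdot(1+A_r)$.*

*Proof.* (a) The region $|\zeta|<1-\theta/2$ contributes an exponentially small amount. In case (I), nothing else remains for large $k$.

In case (II), the remaining region lies in $\{\|x\|\ge ck^{2/5}\}$. The logarithm of $|\zeta|^{2K-4}$ is at most $2K\log(1+\delta_k\|x\|/\rho)$. This is at most $4k^{7/20}\|x\|$ when $\rho>k^{2/5}$, and at most $4\|x\|\log(1+\|x\|/b)$ when $\|x\|>k$. Both bounds are $o(1)\|x\|^2$ on their regions, so the Gaussian tail proves the claim.

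The listed functions are bounded by $|\zeta|^{K-2}q^{1/4}$ times a polynomial in $k$ and $\|x\|$, which gives the second statement.

(b) Let $s=|v|/\sqrt{z^2+b'^2}$, so $s\le|\zeta|$. Assumption 1 gives
$$|H|+|\partial_vH|\le Ck^2(1+\|x\|)^Cs^k .$$
Indeed, if $s<1-1/k$, we sum the tail of the series. Otherwise $s^k\ge1/4$, and we bound the Taylor polynomial and $h$ separately.

Off the core, apply (a). On the core, $\|x\|\le k$ and
$$s^k\le|\zeta|^k(1+ck^{-4/5})^{-k/2}\le Ck\,e^{-ck^{1/5}}|\alpha\zeta^K| .\qquad∎$$

The remainder oscillates in $x$ with frequency of order $k/\rho^2$. The next lemma shows that its envelope varies more slowly.

**Lemma 3 (Slow envelope).**
$$\big\|\rho_r^2|\alpha_r|\big(|\chi_r\psi_r|+\|\nabla(\chi_r\psi_r)\|\big)\big\|_{L^2(dx)}\le o(k)A_r+\mathrm{neg}.$$

*Proof.* Put $\omega=\rho^4|\alpha|^2$ and $\mu=\psi^2$. By Lemma 2(a), (6), and $\rho^2\le k^{4/5}$ on the core, it suffices to prove
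$$\int\omega\|\nabla\psi\|^2\le o(k^2)A_r^2+\mathrm{neg}.$$

Where $\mu>0$, we have the identity
$$4\|\nabla\psi\|^2=\Delta\mu-\mu\Delta\log\mu .$$
Where $\mu=0$, both $\nabla\psi$ and $\Delta\mu$ vanish, by (4) and $K\ge2$. Since $\log\mu=2K\log(|v|/\rho)+\log q$, condition (5) gives
$$-\Delta\log\mu\le Ck(v^{-2}+\rho^{-2})+\varepsilon\|\nabla\log q\|^2+C_\varepsilon .$$
The same formula for $\log\mu$ gives
$$\mu\|\nabla\log q\|^2\le8\|\nabla\psi\|^2+Ck^2(v^{-2}+\rho^{-2})\mu .$$

Multiply the identity by $\omega$ and integrate. The first two derivatives of $\log\omega$ are bounded, so $\int\omega\Delta\mu=\int\mu\Delta\omega\le C\int\omega\mu$.

In case (II), take $\varepsilon=0$. In case (I), take $\varepsilon=\varepsilon_k\to0$ so slowly that $C_\varepsilon\le k$. Absorbing the term $8\varepsilon\int\omega\|\nabla\psi\|^2$ and restricting the right side to the core yields
$$\int\omega\|\nabla\psi\|^2\le C\int_{G_r}|\alpha|^2\mu\,\big[(1+C_\varepsilon)\rho^4+(k+\varepsilon k^2)\rho^2\big]+\mathrm{neg}.$$
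In case (I), $\rho$ is bounded and the bracket is $o(k^2)$. In case (II), it is $O(k^{9/5})$. Finally, $\int|\alpha|^2\mu=A_r^2$. ∎

**Lemma 4 (Remainders neither cancel nor fit the labels).** *For all neurons $r,s$:*

*(a) $\mathbb E[\chi_rR_rR_s]=\tfrac12\mathbf 1_{r=s}\,\mathbb E\big[\chi_r|\alpha_r\zeta_r^K|^2\big]+o(1)A^2+\mathrm{neg}$.*

*(b) $\big|\mathbb E[(f_W-y)\chi_rR_r]\big|\le CA/k+\mathrm{neg}$.*

*Proof.* (a) We have $\zeta_r^K\sqrt q=\psi_re^{-\mathrm iK\phi_r}$, where
$$\phi_r=\frac\pi2+\arctan\frac{z_r}b,\qquad\nabla\phi_r=\frac{b\,w_{r,0}}{\rho_r^2},\qquad\|\nabla^2\phi_r\|\le C\rho_r^{-3}.$$
Expand the product of the two real parts. Apart from the stated main term, we obtain integrals $\int Fe^{-\mathrm iK\Phi}dx$ of two kinds:

- $F=\alpha_r\alpha_s\chi_r\psi_r\psi_s$ and $\Phi=\phi_r+\phi_s$;
- $F=\alpha_r\overline{\alpha_s}\chi_r\psi_r\psi_s$ and $\Phi=\phi_r-\phi_s$, with $r\ne s$.

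Let $\varrho=\min(\rho_r,\rho_s)$. The initial neurons are nonzero and non-parallel, so $\|\nabla\Phi\|\ge c\varrho^{-2}$ in both cases. The field $V=\nabla\Phi/\|\nabla\Phi\|^2$ therefore satisfies $\|V\|+|\operatorname{div}V|\le C\varrho^2$. Integration by parts gives
$$\Big|\int Fe^{-\mathrm iK\Phi}\Big|\le\frac1K\int|\operatorname{div}(FV)|\le\frac CK\int\varrho^2\big(|F|+\|\nabla F\|\big).$$
Apply the product rule. In each term, bound $\varrho$ by the radius of the neuron whose factor is differentiated, or by either radius if none is. Cauchy–Schwarz, Lemma 3 and the bound $\|\alpha_r\chi_r\psi_r\|_{L^2(dx)}\le2A_r+\mathrm{neg}$ then give $o(1)A^2+\mathrm{neg}$.

(b) The expectation equals $\operatorname{Re}\int(qf_W-p)\,\alpha\chi\zeta^K\,dx$. Since $\chi v^K$ is homogeneous of degree $K$ in $x$,
$$x^\top\nabla(\chi\zeta^K)=\frac{\mathrm ibK}{\mathrm ib-z}\,\chi\zeta^K .$$
After an integration by parts, the absolute value of the expectation is at most
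$$\frac1{bK}\int|\chi\zeta^K|\,\big|\operatorname{div}\big(x(\mathrm ib-z)\alpha(qf_W-p)\big)\big|\le\frac CK\int|\alpha\chi\psi|\,(1+\|x\|)^Cq^{1/4},$$
where we used (4). Cauchy–Schwarz completes the proof. ∎

**Lemma 5 (The truncation error is a barrier).**

*(a) $L^{(k)}(W)\ge L(W)+A^2/8-o(1)$, and $\|f^{(k)}_W-f_W\|_P\le A+o(1)$.*

*(b) $\langle\nabla L^{(k)}(W)-\nabla L(W),\,W-\bar W\rangle\ge-C/k$.*

*Proof.* Put $g=f_W-y$ and $\mathcal E=f^{(k)}_W-f_W$. Then
$$L^{(k)}-L=\mathbb E[g\mathcal E]+\tfrac12\|\mathcal E\|_P^2.\tag{7}$$
Lemmas 2(b) and 4 with $\chi_r=1$ give
$$\|\mathcal E\|_P^2=(\tfrac12+o(1))A^2+\mathrm{neg},\qquad|\mathbb E[g\mathcal E]|\le CA/k+\mathrm{neg}.$$
This proves (a).

For (b), let $D$ denote the derivative in the direction $W-\bar W$. It acts on neuron $r$ as $(v_r-\bar v_r)\partial_{v_r}$, so
$$DR_r=K\chi_rR_r+S_r,\qquad|S_r|\le b^{-1}|v_r-\bar v_r|\,|\alpha_r\zeta_r^K| .$$
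On the core, $|v_r-\bar v_r|\le2(k^{2/5}+\delta_kk)=o(k)$. Hence $\|S_r\|_P\le o(k)A+\mathrm{neg}$. We also have $|\mathbb E[gS_r]|\le CA$ by Cauchy–Schwarz, because $\int\|x\|^2(qf_W-p)^2/q\le C$.

Differentiating (7) produces three terms. By Lemmas 2(b) and 4(b), the first two satisfy
$$|\mathbb E[\mathcal E\,Df_W]|+|\mathbb E[g\,D\mathcal E]|\le CA+\mathrm{neg}.$$
By Lemmas 2 and 4(a) and by (6), the third satisfies
$$\mathbb E[\mathcal E\,D\mathcal E]=\frac K2\sum_r\mathbb E\big[\chi_r|\alpha_r\zeta_r^K|^2\big]+o(k)A^2+\mathrm{neg}\ \ge\ \frac{\theta K}8A^2-\mathrm{neg}.$$
The minimum of $\theta KA^2/8-CA$ over $A$ is at least $-C'/k$, which proves (b). ∎

**Proof of Theorem 4.**

**Step 1 (Confinement).** The flow $W^{(k)}$ satisfies
$$L^{(k)}(W^{(k)}_t)+\int_0^t\|\dot W^{(k)}_s\|^2ds=L(W_0),\tag{8}$$
so it exists for all time. While it stays in $\Omega^{[k]}$, Lemma 5(a) gives $A^2\le8L(W_0)+o(1)$. By Lemma 1, for large $k$ no neuron can reach distance $\delta_k$ from its domain. The flow therefore stays in $\Omega^{[k]}$ forever. A second use of Lemma 5(a), with the continuity of $L$, proves (a).

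**Step 2 (Parameters).** Set
$$\bar W_t=W_0+(1-\theta)(W^{(\infty)}_t-W_0),\qquad Z_t=W^{(k)}_t-\bar W_t .$$
By Lemma 5(b) and (3), for almost every $t$,
$$\frac12\frac d{dt}\|Z_t\|^2\le\frac{C_\theta}k+\big\langle\nabla L(W^{(\infty)}_t)-\nabla L(W^{(k)}_t)+\theta\dot W^{(\infty)}_t+\nu_t,\ Z_t\big\rangle .$$
Both trajectories stay in a fixed bounded set, and $\dot W^{(\infty)}_t$ and $\nu_t$ are bounded. Since $\nu_t$ is an outward normal,
$$\langle\nu_t,W^{(k)}_t-W^{(\infty)}_t\rangle\le\|\nu_t\|\operatorname{dist}(W^{(k)}_t,\Omega).$$
Also $\|\bar W_t-W^{(\infty)}_t\|\le\theta\operatorname{diam}\Omega$. Thus, with $M$ independent of $k$ and $\theta$,
$$\frac d{dt}\|Z_t\|^2\le M\big(\|Z_t\|^2+\theta+\delta_k\big)+2C_\theta/k .$$
As $Z_0=0$, Grönwall's inequality gives $\limsup_k\sup_{t\le t_0}\|Z_t\|^2\le\theta e^{Mt_0}$. Letting $\theta\to0$ proves (b).

**Step 3 (Functions).** The map $s\mapsto\langle\nu_t,W^{(\infty)}_s\rangle$ is maximal at $s=t$. Hence $\langle\nu_t,\dot W^{(\infty)}_t\rangle=0$ almost everywhere, and (8) also holds for $L$ and $W^{(\infty)}$.

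Take any sequence $t_k\to t$ in $[0,t_0]$. By (8) and Step 2, $\dot W^{(k)}$ converges weakly to $\dot W^{(\infty)}$ in $L^2([0,t_0])$. Weak lower semicontinuity gives
$$\limsup_kL^{(k)}(W^{(k)}_{t_k})\le L(W_0)-\int_0^t\|\dot W^{(\infty)}_s\|^2ds=L(W^{(\infty)}_t)=\lim_kL(W^{(k)}_{t_k}).$$
Lemma 5(a) now forces $A(W^{(k)}_{t_k})\to0$. The same argument applies along any subsequence, so $A\to0$ uniformly on $[0,t_0]$. Part (c) follows from Lemma 5(a) and (b). ∎

## B Proofs of Additional Results

### B.1 Proof of Theorem 2

Let $\epsilon=m^{-1/3}$ and $\beta=\mathbb E\sigma'(\xi)>0$, where $\xi\sim\mathcal N(0,1)$. Since tanh is odd and bounded, $\mathbb E\|f_{W_0}\|_P^2\le1/m$ and $\mathbb EL(W_0)\le\epsilon^2$.

**Linearized training.** Define $W^*$ by $w_r^*=w_{r,0}+\operatorname{sign}(a_r)\,\epsilon e_1/\beta$. Then
$$f^{(1)}_{W^*}-y=f_{W_0}+\frac{\epsilon x_1}\beta\Big(\frac1m\sum_r\sigma'(z_r)-\beta\Big).$$
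Given $x$, the $z_r$ are independent $\mathcal N(0,\|x\|^2/d)$ variables. The bracket has conditional variance at most $1/m$. Since $|\sigma''|\le1$, its conditional mean is at most $\big|\|x\|/\sqrt d-1\big|$ in absolute value. Therefore
$$\mathbb EL^{(1)}(W^*)\le C(1/m+1/d)\le C/m .$$
Linearized training converges to the minimum of the convex quadratic $L^{(1)}$, which proves its bound.

**Full training.** Taylor's theorem, $|\sigma''|\le1$ and the Gaussian fourth moment give, for every $W$,
$$\|f_{W^*}-f_W-\langle\nabla_Wf_W,W^*-W\rangle\|_P\le\|W^*-W\|^2/m.\tag{9}$$
We have $\|W^*-W_0\|^2=m\epsilon^2/\beta^2$. So (9) at $W=W_0$ yields $\mathbb EL(W^*)\le C(1/m+\epsilon^4)\le C/m$.

Let $\lambda=\sqrt{2L(W_0)}/m$ and $Q(t)=\|W_t-W^*\|^2$. By (9), convexity of the square and monotonicity of the loss,
$$\tfrac12Q'(t)=\langle\nabla L(W_t),W^*-W_t\rangle\le L(W^*)-L(W_t)+\lambda Q(t).$$
If $\lim_tL(W_t)>L(W^*)+\lambda Q(0)$, then $Q$ would decrease forever at a rate bounded away from zero. This is impossible, so
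$$\mathbb E\lim_tL(W_t)\le\mathbb EL(W^*)+\frac{\epsilon^2}{\beta^2}\,\mathbb E\sqrt{2L(W_0)}\le C(1/m+\epsilon^3)\le C/m .$$

**High order.** Assumption 2 holds with (II), so $\Omega$ is a product of segments. Let $\Pi$ be the orthogonal projection onto the span of the initial neurons. For $W\in\Omega$, the function $f_W$ depends only on $\Pi x$. Therefore
$$\min_\Omega L\ge\tfrac12\epsilon^2(1-\|\Pi e_1\|^2).$$
Apply Theorem 4(a) and $\mathbb E\|\Pi e_1\|^2=m/d$. ∎

### B.2 Proof of Theorem 3

**Step 1 (Reduction to one remainder).** Let $\rho=\rho_r(x_j)$ and $v=\pm v_r(x_j)$, with the sign chosen so that $v(W_\tau)=\rho$. Thus $v$ is an affine function of $W$.

Choose a compact neighborhood $U$ of $\{W_t:t\le\tau\}$ on which $v>-\rho$ and all other constraints are strict. On $U$, every remainder in (2) at a training input is exponentially small in $C^1$, except
$$R(v)=(v/\rho)^KB_k(v),\qquad B_k(v)=\operatorname{Re}\big(\alpha(v)e^{-\mathrm iK\phi}\big).$$
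Here $\alpha$ is smooth and nonzero, and $\phi$ is $\phi_r(x_j)$ or $\phi_r(x_j)+\pi$. Define
$$I_\pm=\{k:\ \pm\operatorname{sign}(g_j(W_\tau))\,B_k(\rho)\ge k^{-1/4}\}.$$
Since $\phi/\pi$ is irrational, $K\phi$ is equidistributed modulo $2\pi$ by Weyl's theorem. Each set therefore has density $1/2$.

Let $k\in I_+\cup I_-$ be large, and call $\{|v-\rho|\le k^{-1/2}\}$ the *window*. Since $B_k'=O(1)$, we have three facts.

- Below the window, $R$ and $R'$ are negligible.
- In the window, $R$ has the sign of $B_k(\rho)$, and $R'=(1+o(1))(K/\rho)R$.
- At the upper end of the window, $|R|\to\infty$.

While the Taylorized flow remains in $U$, its bounded loss forces $|R|\le C$. It therefore never reaches the upper end, and $|R'|\le Ck$. It obeys
$$\dot W^{(k)}=-\nabla L-\frac Rn\nabla g_j-\frac{(g_j+R)R'}n\nabla v+o(1).\tag{10}$$

**Step 2 (Motion along the boundary).** For each $t<\tau$, Grönwall's inequality gives $W^{(k)}\to W$ uniformly on $[0,t]$. Choose $\gamma>0$ and a ball in $U$ around $W_\tau$ on which
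$$|g_j|\ge2\gamma,\qquad-\langle\nabla L,\nabla v\rangle\ge2\gamma .$$
Let $\Pi$ be the projection orthogonal to $\nabla v$. In this ball, (10) shows that $\Pi\dot W^{(k)}$ is bounded uniformly in $k$. It also shows that $\dot v\ge\gamma$ below the window, while $v$ cannot pass above the window.

Apply these facts from starting times increasing to $\tau$. For some $\tau'>\tau$ independent of $k$, the flow stays in the ball on $[\tau,\tau']$. Moreover, $W^{(k)}\to W$ uniformly on $[0,\tau]$, and $v\to\rho$ uniformly on $[\tau,\tau']$.

By (8) and (10), $(g_j+R)R'$ is bounded in $L^2([\tau,\tau'])$. The first two facts of Step 1 then give
$$(g_j+R)R\to0\quad\text{in }L^2([\tau,\tau']).\tag{11}$$

**Step 3 (The two cases).** For $k\in I_+$, the quantities $R$ and $g_j$ have the same sign in the window. Hence $|g_j+R|\ge\gamma$ throughout, and (11) gives $R\to0$ in $L^2$.

For $k\in I_-$, they have opposite signs in the window. Whenever $|R|\le\gamma$ there, (10) gives
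$$\dot v\ge2\gamma-C|R|+ck|R|-o(1)\ge\gamma .$$
The function $|R|$ increases across the window and equals $\gamma$ at a unique point $v_k\to\rho$. So $v$ passes $v_k$ by time $\tau+o(1)$ and cannot return below it before $\tau'$. From then on $|R|\ge\gamma$, and (11) gives $g_j+R\to0$ in $L^2$.

These are the claims about predictions. Finally, projecting (10) gives
$$\Pi\dot W^{(k)}=-\Pi\Big(\nabla L+\frac Rn\nabla g_j\Big)+o(1).$$
Up to an error that vanishes in $L^2([\tau,\tau'])$, the right side equals $-\Pi\nabla L$ along $I_+$, and $-\Pi\nabla\big(L-g_j^2/(2n)\big)$ along $I_-$. Together with $v\to\rho$, Grönwall's inequality yields the two stated limits. ∎
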